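# A Short Proof of Quadratic Convergence for Newton Remnant Control of Preisach Operators with Restoring Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keulen and Jayawardhana showed that Newton's update law for the remnant of a Preisach operator converges locally and quadratically when the weight is positive and $C^1$, the target is reachable, and reset pulses restore the memory between iterations. We give a short self-contained proof with an explicit constant and an explicit interval of convergence. It consists of a two-case inspection of a single relay and one integral identity. We also show that the assumption on the resets cannot be dropped. Without it, for an initial interface with finitely many steps, the remnant error still converges locally and quadratically apart from at most one step, but the amplitudes may approach a different limit.

**Index Terms.** Hysteresis, Preisach operator, remnant control, Newton's method, secant method.

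## I. Introduction

A hysteretic actuator remembers its past inputs, and part of its displacement remains after the input is removed. The Preisach operator models this memory by a weighted family of two-state relays [3]. Many control designs try to cancel the memory, for instance by approximate inversion [4]. Remnant control uses it instead: one looks for an input pulse after which the output stays at a prescribed value without further actuation.

Vasquez-Beltran, Jayawardhana and Peletier [2] adjust the pulse amplitude with a constant gain. Keulen and Jayawardhana [1] insert a reset between successive pulses and adjust the amplitude by Newton's method. Their main result [1, Thm. IV.1] is local quadratic convergence. Its proof, the only one we know of, rests on five propositions about the remnant curve. They treat independence of the pulse shape, the update of the corners of the staircase interface, an integral over the region between two interfaces, Dini derivatives of that integral, and monotonicity. A second-order Taylor expansion then gives the result.

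In this paper we prove that theorem without following the interface. We fix one relay and ask whether the reset reaches its lower threshold. The two possible answers give the remnant curve at every iteration as an integral over the amplitude (Proposition III.1). Substituting this integral into the update law proves the theorem (Theorem IV.1). These two steps are the whole proof. They use none of the five propositions and no second derivative.

The tools are classical. Expressing remanence curves through the Preisach weight is standard in magnetism [3], [5], and an integral formula for the remnant increment in terms of the current interface is given in [2, Prop. 3.1]. The integral form of the Newton error is the textbook one [6, Ch. 2]. We derive everything that we use.

One hypothesis needs comment. Just before the theorem, [1] states that every reset returns the interface to the same initial segments, and the proof there relies on this. The statement is a restriction on the initial interface, and we assume a weaker form of it, condition (C) below. If the theorem is read with no such restriction, its amplitude estimate is false, as an example shows. For interfaces with finitely many steps, Theorem IV.3 proves that (C) is necessary for local convergence to the target amplitude, and that the remnant error tends to zero even without it.

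Section II sets up the problem and Section III computes the remnant curve. Section IV proves the theorem and then gives two complements, on the secant law and on the case where (C) fails. Section V contains two exact examples.

## II. Preisach Operators and the Remnant Control Problem

### A. Preisach operator

Let $P=\{(\alpha,\beta)\in\mathbb R^2:\alpha\ge\beta\}$. For a continuous input $u$, the relay $\mathcal R_{\alpha,\beta}$ takes the value $+1$ when $u(t)>\alpha$, takes the value $-1$ when $u(t)<\beta$, and otherwise keeps its state. The Preisach operator with integrable weight $w$ has the output

$$y(t)=\iint_P w(\alpha,\beta)\,\big(\mathcal R_{\alpha,\beta}(u)\big)(t)\,d\alpha\,d\beta. \tag{1}$$

When $u(t)=0$, all relays with $\alpha<0$ are at $+1$ and all relays with $\beta>0$ are at $-1$. At such times only the quadrant $Q=\{\alpha\ge0\ge\beta\}$ carries memory.

The initial state is given by a staircase $L_0$ in $Q$, called the interface, with the relays above it at $-1$ and those below it at $+1$. We describe $L_0$ by its depth, a nondecreasing function $b:[0,\infty)\to[0,\infty]$. A relay in $Q$ starts at $-1$ exactly when $\beta>-b(\alpha)$. Null sets of relays do not affect (1), so we take $b$ to be right-continuous.

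### B. Remnant control problem

Fix $T>0$. A pulse $v(A,\cdot)$ of amplitude $A$ is a continuous function that vanishes outside $(0,T)$ and whose range is the closed interval between $0$ and $A$. Fix also $M>0$, which is $A_{\max}$ in [1]. The input alternates resets of amplitude $-M$ with control pulses of amplitudes $A_1,A_2,\dots$:

$$u(t)=v(-M,t)+\sum_{k\ge1}\Big[v\big(A_k,t-(2k-1)T\big)+v(-M,t-2kT)\Big]. \tag{2}$$

The $k$-th remnant curve $\rho_k(A)$ is the output at time $2kT$ when the $k$-th control pulse has amplitude $A$ and the earlier ones have amplitudes $A_1,\dots,A_{k-1}$. In [1] it is written $\rho_{L_k}$, where $L_k$ is the interface after the $k$-th reset.

As in [1], the desired remnant is assumed to be reachable:

$$y_d=\rho_1(A_d)\quad\text{for some }A_d\in(0,M).$$

The remnant error is $e_k=\rho_k(A_k)-y_d$.

In the setting of [1, Sec. IV], each $L_k$ begins with the segments $\{0\}\times[-M,0]$ and $[0,M]\times\{-M\}$. In particular, the relays with $0\le\alpha<M$ and $\beta<-M$ are at $+1$ after the first reset. That reset does not move them, so $b\le M$ on $[0,M)$. This is the case $B=M$ of the following condition.

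**(C)** There is $B\in(A_d,M]$ such that $b(\alpha)\le M$ for $0\le\alpha<B$.

A related restriction on the initial interface appears in [2, Prop. 3.3].

## III. The Remnant Curve

For $\alpha\ge0$, define

$$g(\alpha)=2\int_{-M}^{0}w(\alpha,\beta)\,d\beta,\qquad h(\alpha)=2\int_{-\max\{b(\alpha),M\}}^{-M}w(\alpha,\beta)\,d\beta. \tag{3}$$

Condition (C) makes $h$ vanish on $[0,B)$.

**Proposition III.1.** *Let $w$ be integrable, let $A_1,\dots,A_{k-1}\ge0$, and put $m_k=\max\{0,A_1,\dots,A_{k-1}\}$. For every initial interface and every $A\ge0$,*

$$\rho_k(A)=\rho_1(0)+\int_0^{A}g(\alpha)\,d\alpha+\int_0^{\max\{A,m_k\}}h(\alpha)\,d\alpha. \tag{4}$$

*Proof.* We have $\rho_k(A)-\rho_1(0)=y(2kT)-y(T)$. The input is zero at both times, so only relays in $Q$ contribute. Fix such a relay.

- If $\beta>-M$, every reset leaves it at $-1$. It is therefore at $-1$ at time $T$, and it is at $+1$ at time $2kT$ exactly when $\alpha<A$.
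- If $\beta\le-M$, it is never switched down, and at time $T$ it is still in its initial state. It has changed by time $2kT$ exactly when $\beta>-b(\alpha)$ and $\alpha<\max\{A,m_k\}$.

Each change is from $-1$ to $+1$. Integrating $2w$ over the two sets of changed relays gives the two integrals in (4). $\square$

The factor $2$ in (3) is the jump of a relay. It appears in [2, Prop. 3.1] but is missing from the formulas in [1, Sec. III]. Below, $\rho_k'$ denotes the actual derivative of $\rho_k$.

## IV. Newton and Secant Methods

Newton's update law is

$$A_{k+1}=A_k-\frac{e_k}{\rho_k'(A_k)}. \tag{5}$$

We make the assumption of [1] on the weight.

**(W)** The integrable weight $w$ is $C^1$ on $P$ and positive, except possibly at the origin.

Then $g$ is positive and $C^1$ on $[0,M]$. Choose $\mu,\Lambda,K>0$ such that $\mu\le g\le\Lambda$ and $g$ is $K$-Lipschitz on $[0,M]$. Put $\delta=K/(2\mu)$.

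**Theorem IV.1** ([1, Thm. IV.1], with explicit constants). *Assume (W) and (C), and apply the input (2) with the law (5). Suppose that $|A_1-A_d|\le r$, where*

$$0<r<\min\{A_d,\;B-A_d,\;1/\delta\}. \tag{6}$$

*Then all amplitudes lie in $(0,B)$, they converge to $A_d$, and*

$$|A_{k+1}-A_d|\le\delta\,|A_k-A_d|^2\qquad(k\ge1). \tag{7}$$

*Moreover, $e_k\to0$ and $|e_{k+1}|\le\Lambda\delta\mu^{-2}e_k^2$ for all $k\ge1$.*

*Proof.* Suppose that $A_1,\dots,A_k$ are within $r$ of $A_d$, and hence in $(0,B)$. Since $h=0$ on $[0,B)$, formula (4) gives $\rho_k(A)-y_d=\int_{A_d}^Ag$ for $0<A<B$. Thus

$$e_k=\int_{A_d}^{A_k}g(s)\,ds,\qquad \rho_k'(A_k)=g(A_k)\ge\mu. \tag{8}$$

Substituting into (5),

$$A_{k+1}-A_d=\frac1{g(A_k)}\int_{A_d}^{A_k}\big(g(A_k)-g(s)\big)\,ds. \tag{9}$$

The integrand is at most $K|A_k-s|$ in absolute value, which gives (7). In particular, $|A_{k+1}-A_d|\le\delta r\,|A_k-A_d|$ with $\delta r<1$. So the induction continues and $A_k\to A_d$. The claims on $e_k$ follow from (7), because (8) gives $\mu|A_k-A_d|\le|e_k|\le\Lambda|A_k-A_d|$. $\square$

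This completes the proof of the theorem of [1]. The version with positive resets and $A_d<0$ follows, under the mirror image of (C), from the symmetry $(u,y,\alpha,\beta)\mapsto(-u,-y,-\beta,-\alpha)$.

The proof used only that $g$ is positive and Lipschitz on $[0,M]$ and that $h=0$ on $[0,B)$. As long as these hold, $w$ may be nonsmooth or change sign. If $w$ is supported in $[-M,M]^2$, as in the simulations of [1], then $h=0$ for every initial interface.

### A. The secant law

The secant law is proposed in [1] without a convergence proof. It reads

$$A_{k+1}=A_k-\frac{A_k-A_{k-1}}{e_k-e_{k-1}}\,e_k\qquad(k\ge2), \tag{10}$$

and it stops if $e_k=0$. The classical secant estimate follows from (8) with the same constant $\delta$.

**Proposition IV.2.** *Assume (W) and (C), let $r$ satisfy (6), and let $A_1\ne A_2$ be within $r$ of $A_d$. Then (10) either stops at $A_d$ or converges to $A_d$, and each step satisfies*

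$$|A_{k+1}-A_d|\le\delta\,|A_k-A_d|\,|A_{k-1}-A_d|.$$

*Proof.* Suppose that $A_1,\dots,A_k$ are within $r$ of $A_d$ and that $A_k\ne A_{k-1}$. On $[0,M]$, the mean

$$\bar g(x)=\int_0^1g\big(A_k+\theta(x-A_k)\big)\,d\theta$$

is at least $\mu$ and is $K/2$-Lipschitz. By (8), $e_k=(A_k-A_d)\,\bar g(A_d)$ and $e_k-e_{k-1}=(A_k-A_{k-1})\,\bar g(A_{k-1})$. Hence

$$A_{k+1}-A_d=(A_k-A_d)\,\frac{\bar g(A_{k-1})-\bar g(A_d)}{\bar g(A_{k-1})}.$$

This gives the estimate, so the distance to $A_d$ is multiplied by at most $\delta r<1$. Also $A_{k+1}\ne A_k$ unless $e_k=0$, that is, unless $A_k=A_d$. The claim follows by induction. $\square$

### B. Resets that do not restore the memory

If (C) fails, an overshoot switches relays that no later reset can switch back. This shifts the amplitude that produces $y_d$. The curve $\rho_k$ may now have corners, and as in [1, Prop. III.4] we use its right derivative in (5).

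**Theorem IV.3.** *Assume (W), and suppose that on $[0,M]$ the depth $b$ is finite and takes finitely many values. There are $r,c>0$ such that the law (5) has the following properties whenever $|A_1-A_d|\le r$.*

1. *All amplitudes lie in $(0,M)$, $e_k\to0$, and $|e_{k+1}|\le c\,e_k^2$ for all $k$ with at most one exception.*
2. *If (C) fails and $A_1>A_d$, then $A_k$ converges to a limit strictly smaller than $A_d$.*

*Proof.* Put $f=g+h$. It is Lipschitz on each of the finitely many subintervals of $[0,M]$ where $b$ is constant. Enlarge $K$ and $\Lambda$ so that $f$ is $K$-Lipschitz on each of them and $\mu\le g\le f\le\Lambda$. Set $\delta=K/(2\mu)$ again. By (4), $\rho_k'(A)$ equals $f(A)$ for $A\ge m_k$ and $g(A)$ for $A<m_k$.

The computation (9) applies to any function $\varphi\ge\mu$ that is $K$-Lipschitz on the interval from $x$ to $z$, with the endpoint $z$ excluded. It gives

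$$\Big|\,x-\frac1{\varphi(x)}\int_z^x\varphi(s)\,ds-z\,\Big|\le\delta|x-z|^2. \tag{11}$$

Write $R=\Lambda r/\mu\ge r$. Choose $r$ so small that $\delta R\le\frac12$, that $[A_d-2R,A_d+r]\subset(0,M)$, and that $b$ is constant on $[A_d-r,A_d)$.

*Up to the first overshoot.* Suppose that $A_k\ge m_k$ and $|A_k-A_d|\le r$, as is true for $k=1$. Then $e_k=\int_{A_d}^{A_k}f$ and $\rho_k'(A_k)=f(A_k)$. If $A_k\le A_d$, then $A_{k+1}\ge A_k=m_{k+1}$, and (11) gives

$$|A_{k+1}-A_d|\le\delta|A_k-A_d|^2\le\tfrac12|A_k-A_d|.$$

So the supposition passes to $k+1$. If no amplitude exceeds $A_d$, item 1 follows as in Theorem IV.1. Otherwise, let $n$ be the first index with $A_n>A_d$.

*At the overshoot.* We have $0<e_n\le\Lambda r=\mu R$, so there is $z\in[A_n-R,A_n)$ with $\int_z^{A_n}g=e_n$. Put $d=A_n-z$ and $J=(z-d,z+d)\subset(0,A_n)$. By (11), the point $A_n-e_n/g(A_n)$ is within $\delta d^2\le d/2$ of $z$. Since $f\ge g$,

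$$A_n-\frac{e_n}{g(A_n)}\le A_{n+1}<A_n.$$

Hence $A_{n+1}\in J$.

*After the overshoot.* If $A_{n+1},\dots,A_k\in J$, then $m_k=A_n>A_k$. Thus $\rho_k'(A_k)=g(A_k)$ and $e_k=e_n+\int_{A_n}^{A_k}g=\int_z^{A_k}g$. By (11),

$$|A_{k+1}-z|\le\delta|A_k-z|^2\le\tfrac12|A_k-z|.$$

So the amplitudes stay in $J$ and converge to $z$.

The error $|e_k|$ lies between $\mu$ and $\Lambda$ times $|A_k-A_d|$ for $k\le n$, and between $\mu$ and $\Lambda$ times $|A_k-z|$ for $k>n$. This proves item 1 with $c=\Lambda\delta\mu^{-2}$, the possible exception being $k=n$.

If (C) fails, the monotonicity of $b$ gives $b>M$ on $(A_d,M]$, and so $h>0$ there. If also $A_1>A_d$, then $n=1$ and

$$\int_z^{A_1}g=\int_{A_d}^{A_1}f>\int_{A_d}^{A_1}g.$$

Therefore $z<A_d$, which proves item 2. $\square$

For these interfaces, Theorems IV.1 and IV.3 together show that $A_k\to A_d$ for all $A_1$ near $A_d$ if and only if (C) holds.

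## V. Numerical Examples

Both examples are computed exactly, with $M=1$ and $A_d=\frac12$. We specify $w$ on a rectangle and extend it to $P$ in any way that satisfies (W).

*Condition (C) holds.* Let $b=1$ on $[0,1]$ and $w=(1+\alpha)/2$ on $[0,1]\times[-1,0]$. Then $g(\alpha)=1+\alpha$ and we may take $\delta=\frac12$, so Theorem IV.1 covers every $A_1\in(0,1)$. Identity (9) becomes

$$A_{k+1}-A_d=\frac{(A_k-A_d)^2}{2(1+A_k)},$$

so the exponent in (7) cannot be improved. From $A_1=\frac34$, the first four values of $A_k-A_d$ are

$$\frac14,\qquad\frac1{56},\qquad\frac1{9520},\qquad\frac1{271910240}.$$

*Condition (C) fails.* Let $b=2$ on $[0,1]$ and $w=\frac12$ on $[0,1]\times[-2,0]$. Then $g=h=1$ on $[0,1]$, and (4) gives $e_k=A_k+\max\{A_k,m_k\}-1$. For any $0<\varepsilon<\frac12$, Newton's law started at $A_d+\varepsilon$ runs as follows.

| $k$ | $A_k-A_d$ | $e_k$ | $\rho_k'(A_k)$ |
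|---|---|---|---|
| $1$ | $\varepsilon$ | $2\varepsilon$ | $2$ |
| $2$ | $0$ | $\varepsilon$ | $1$ |
| $\ge3$ | $-\varepsilon$ | $0$ | $1$ |

Inequality (7) fails at $k=2$ for every $\delta$, however small $\varepsilon$ is. The theorem of [1] therefore needs a restriction on the initial interface. The ratio $e_2/e_1^2=1/(4\varepsilon)$ is unbounded as $\varepsilon\to0$, so the exceptional step in Theorem IV.3 cannot be removed either.

## VI. Conclusions

For a positive $C^1$ weight and a reachable target, local quadratic convergence of Newton remnant control under the reset condition (C) follows from the relay formula (4) and the identity (9). The same formula gives local convergence of the secant law. For interfaces with finitely many steps, it also shows that (C) is exactly the condition for local convergence to $A_d$. Convergence from arbitrary initial amplitudes is not addressed here.

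## References

[1] J. R. Keulen and B. Jayawardhana, "Newton and secant methods for iterative remnant control of Preisach hysteresis operators," arXiv:2406.11295, 2024.

[2] M. A. Vasquez-Beltran, B. Jayawardhana, and R. Peletier, "Recursive algorithm for the control of output remnant of Preisach hysteresis operator," *IEEE Control Systems Letters*, vol. 5, 2021; arXiv:2007.05866.

[3] I. D. Mayergoyz, *Mathematical Models of Hysteresis and Their Applications*. Academic Press, 2003.

[4] R. V. Iyer, X. Tan, and P. S. Krishnaprasad, "Approximate inversion of the Preisach hysteresis operator with application to control of smart actuators," *IEEE Transactions on Automatic Control*, vol. 50, no. 6, pp. 798–810, 2005.

[5] K. Fabian and T. von Dobeneck, "Isothermal magnetization of samples with stable Preisach function: A survey of hysteresis, remanence, and rock magnetic parameters," *Journal of Geophysical Research*, vol. 102, no. B8, pp. 17659–17677, 1997.

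[6] J. E. Dennis, Jr. and R. B. Schnabel, *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*. Prentice-Hall, 1983.
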